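\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\nid}{\noindent}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\nobreak\smallskip\noindent}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\square$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Why Do the Regular and Maximal Permutation Configurations Fail to Be Spherically Uniform?}
\author{Claude}
\date{Autonomous unpublished manuscript}
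\maketitle

\begin{abstract}
\nid How much work is needed to tell the permutations of a vector apart from the sphere on which they lie? Perlman showed that, as $q\to\infty$, the permutations of $(1,\dots,q)$ lie in an exponentially small region cut out by large empty caps, and that their convex hull fills an exponentially small part of the ball. He also found the configuration whose permutations leave the smallest largest empty cap, and showed that the area of this cap tends to 0 while the cap discrepancy does not. We give short, elementary proofs. The first two facts follow together from the volume of a cube, with a better rate in the first. The others follow from the triangle and Cauchy--Schwarz inequalities and the concavity of $\sqrt{x(q-x)}$. A separate argument shows that the cap discrepancy does tend to 0 for the permutations of the normal quantiles, which answers a question of Perlman.
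\end{abstract}

\sect{1. What has to be proved?}
Let $q\ge3$, let $\be=(1,\dots,1)'\in\mathbb{R}^q$, and let
\[
M=\{\bv\in\mathbb{R}^q\mid \bv'\be=0\}.
\]
Write $S$ and $B$ for the unit sphere and unit ball of $M$, $\sigma$ for normalized surface area on $S$, and $\Vol$ for $(q-1)$-dimensional volume in $M$. After centering, scaling and sorting, any nonconstant vector becomes a {\it configuration}, that is, a point of
\[
S_\le=\{\by\in S\mid y_1\le\cdots\le y_q\}.
\]
These operations do not affect the comparisons made below. Let $\Pi(\by)\subset S$ be the set of vectors $P\by$, where $P$ runs over the permutation matrices. Dependence on $q$ is often suppressed, and limits are taken as $q\to\infty$.

The main result of Perlman [P1], published in [P2], has four parts.\footnote{Proposition numbers, and all descriptions of Perlman's proofs, refer to the arXiv text [P1]. The terminology is recalled in \S2.}

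\begin{itemize}
\item[(A)] For the {\it regular configuration} $\bar\by$, obtained from $(1,\dots,q)'$, empty caps of area bounded away from 0 cover all of $S$ except for an area that is eventually at most $(.96)^{q-1}$ (his Proposition 3.2).
\item[(B)] The fraction of $B$ filled by the convex hull of $\Pi(\bar\by)$ tends to 0 geometrically (his Proposition 7.1).
\item[(C)] An explicit {\it maximal configuration} $\hat\by$ uniquely minimizes the area of the largest empty cap. It differs from $\bar\by$ for $q\ge4$, and the minimum area tends to 0 (his Propositions 4.1 and 4.5).
\item[(D)] The cap discrepancy of $\Pi(\hat\by)$ does not tend to 0 (his Proposition 4.7).
\end{itemize}

In [P1], part (A) rests on a spherical form of Slepian's inequality and a subindependence theorem for halfspaces, and (B) on the exact volume of the permutohedron. Parts (C) and (D) use majorization, a long estimate of a norm, and stochastic comparisons leading to an $F$ distribution. We know of no other proof of the full result.

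\medskip
\nid{\it Question 1: Can (A)--(D) be obtained without these tools?}
\medskip

They can. Parts (A) and (B) are proved in \S3, and parts (C) and (D) in \S4. No result of [P1] is assumed. Section 5 is a supplement on which these proofs do not depend, and \S6 compares the arguments with earlier ones.

\sect{2. Caps and discrepancies.}
For $\bw\in S$ and real $t$, consider the cap
\[
C(\bw;t)=\{\bv\in S\mid \bv'\bw>t\}.
\]
Its area $\beta_q(t)$ does not depend on $\bw$ and is strictly decreasing on $[-1,1]$. If $\bG=(G_1,\dots,G_q)'$ has independent $N(0,1)$ components with average $\bar G$, then
\begin{equation}\label{U}
\bU=(\bG-\bar G\be)/\|\bG-\bar G\be\|
\end{equation}
has distribution $\sigma$. Here $\bw'(\bG-\bar G\be)=\bw'\bG$ is $N(0,1)$, and $\|\bG-\bar G\be\|^2/q\to1$ by the law of large numbers. Thus $\sqrt q\,\bw'\bU\tod N(0,1)$. Since the normal distribution function $\Phi$ is continuous,
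\begin{equation}\label{clt}
\sup_t\big|\beta_q(t)-[1-\Phi(t\sqrt q)]\big|\to0.
\end{equation}

With $\be_i$ the $i$th coordinate vector, put $\bff_i=\sqrt{q/(q-1)}\,(\be_i-\be/q)\in S$. A condition on a single component then defines a cap:
\begin{equation}\label{coord}
\{\bv\in S\mid \pm v_i>h\}=C\big(\pm\bff_i;\,h\sqrt{q/(q-1)}\,\big).
\end{equation}

\stmt{Definition 2.1} ([P1], \S2). Let $\by\in S_\le$. A cap is {\it empty} if it misses $\Pi(\by)$. With $P$ a uniformly random permutation matrix, the {\it cap discrepancy} and the {\it largest empty cap discrepancy} are
\[
D(\by)=\sup_{\text{caps }C}\big|\Pr[P\by\in C]-\sigma(C)\big|,
\qquad
L(\by)=\sup_{\text{empty caps }C}\sigma(C).
\]
A sequence of configurations is {\it asymptotically permutation-uniform (APU)} if $D\to0$, and {\it asymptotically permutation-full (APF)} if $L\to0$. It is {\it asymptotically permutation-empty (APE)} if, for some fixed $\epsilon>0$, there are finite unions of empty caps, each cap of area at least $\epsilon$, whose areas tend to 1.\done
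\medskip

The cap $C(\bw;t)$ is empty exactly when $t\ge\max_P\bw'P\by$. Hence
\begin{equation}\label{t}
L(\by)=\beta_q(t(\by)),\qquad\text{where}\quad t(\by)=\min_{\bw\in S}\max_P\bw'P\by,
\end{equation}
and the largest empty cap has angular radius $\cos^{-1}t(\by)$.

\sect{3. The regular configuration lies in a small cube.}
The regular configuration has components
\[
\bar y_k=\frac1\rho\Big(k-\frac{q+1}2\Big),\qquad \rho^2=\frac{q(q^2-1)}{12}.
\]
Let $R$ be the convex hull of $\Pi(\bar\by)$, the {\it regular permutohedron}. Let $\Upsilon$ be the union of the $2q$ caps $C\big(\pm\bff_i;\sqrt{3/(q+1)}\,\big)$.

\stmt{Proposition 3.1.} These $2q$ caps are empty for $\bar\by$, and their common area tends to $1-\Phi(\sqrt3)>0$. For every $q\ge3$,
\begin{equation}\label{main}
\max\Big\{\sigma(S\setminus\Upsilon),\ \frac{\Vol(R)}{\Vol(B)}\Big\}\le 2q\Big(\frac6{\pi e}\Big)^{(q-1)/2}<2q\,(.84)^{q-1}.
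\end{equation}
In particular, the regular configurations are APE, and (A) and (B) hold.

\pf Let
\[
h=\max_k|\bar y_k|=\sqrt{\frac{3(q-1)}{q(q+1)}},\qquad K=M\cap[-h,h]^q.
\]
The convex set $K$ contains $\Pi(\bar\by)$, hence contains $R$. By \eqref{coord}, $S\setminus\Upsilon=S\cap K$, so the caps are empty. Their limiting area is given by \eqref{clt}. Since $0\in K$, the set $K$ also contains the cone
\[
\{r\bv\mid 0\le r\le1,\ \bv\in S\setminus\Upsilon\},
\]
whose volume is $\sigma(S\setminus\Upsilon)\Vol(B)$. Both quantities on the left of \eqref{main} are therefore at most $\Vol(K)/\Vol(B)$.

Put $n=q-1$ and parametrize $M$ by its first $n$ coordinates. The Gram matrix of this parametrization is the identity plus the matrix of ones, with determinant $q$. Since $h^2<3/n$,
\[
\Vol(K)\le\sqrt q\,(2h)^n\le\sqrt q\,\Big(\frac{12}n\Big)^{n/2}.
\]
Stirling's bound $\Gamma(x+1)\le\sqrt{2\pi x}\,(x/e)^xe^{1/(12x)}$ at $x=n/2\ge1$ gives
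\[
\Vol(B)=\frac{\pi^{n/2}}{\Gamma(\frac n2+1)}\ge\frac1{2\sqrt n}\Big(\frac{2\pi e}n\Big)^{n/2}.
\]
Division yields \eqref{main}.\done

\stmt{Remark 3.2.} The caps are those chosen by Perlman. Bounding a spherical area by enclosing its cone in a body of known volume is a standard device; see Ball [B], Lemma 2.2, where the body is a ball. Applied with a cube, it removes the need to study the dependence among the caps.\done

\sect{4. The maximal configuration.}
For $1\le k<q$, let $\bu_k$ be the orthogonal projection onto $M$ of the vector consisting of $k$ zeros followed by $q-k$ ones. For $\bw\in M$,
\begin{equation}\label{abel}
\bw'\bu_k=w_{k+1}+\cdots+w_q,\qquad \bw=\sum_{k=1}^{q-1}(w_{k+1}-w_k)\,\bu_k.
\end{equation}
The second identity holds because its two sides lie in $M$ and have the same successive differences. Also $\|\bu_k\|=b(k)$, where
\[
b(x)=\sqrt{x(q-x)/q},\qquad 0\le x\le q.
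\]
Define $\ba=(a_1,\dots,a_q)'$ and the maximal configuration $\hat\by$ by\footnote{Perlman's vector $\hat\ba^q$ equals $\sqrt{3/(q+1)}\,\ba$.}
\[
a_k=b(k-1)-b(k),\qquad \hat\by=\ba/\|\ba\|.
\]
As $b$ is concave and vanishes at $0$ and $q$, the $a_k$ increase and sum to 0, so $\hat\by\in S_\le$. Telescoping gives
\begin{equation}\label{key}
\ba'\bu_k=\|\bu_k\|,\qquad 1\le k<q.
\end{equation}

\stmt{Proposition 4.1.} Every $\by\in S_\le$ satisfies $t(\by)\le1/\|\ba\|$, with equality if and only if $\by=\hat\by$. Thus $\hat\by$ is the only configuration that minimizes the area, or the angular radius, of the largest empty cap, and
\[
L(\hat\by)=\beta_q(1/\|\ba\|).
\]

\pf If $\bw\in S_\le$, then \eqref{abel}, \eqref{key} and the triangle inequality give
\begin{equation}\label{tri}
\ba'\bw=\sum_k(w_{k+1}-w_k)\|\bu_k\|\ge\|\bw\|=1.
\end{equation}
Every point of $S$ has a permutation in $S_\le$, so $t(\hat\by)\ge1/\|\ba\|$.

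Now take any $\by\in S_\le$. Since $\by'\bu_k$ is the sum of its $q-k$ largest components,
\[
\by'\bu_k=\max_P\bu_k'P\by\ge t(\by)\|\bu_k\|=t(\by)\,\ba'\bu_k.
\]
Multiply by $a_{k+1}-a_k\ge0$ and sum over $k$. By \eqref{abel} and the Cauchy--Schwarz inequality,
\[
t(\by)\|\ba\|^2\le\by'\ba\le\|\ba\|,
\]
and the last inequality is strict unless $\by=\hat\by$. The assertions about caps follow from \eqref{t}.\done

\stmt{Remark 4.2.} For the regular configuration, $\bar\by'\bu_k=k(q-k)/(2\rho)$, so
\[
\frac{\bar\by'\bu_k}{\|\bu_k\|}=\frac{q\,b(k)}{2\rho}\ge\frac{q\,b(1)}{2\rho}=\sqrt{\frac3{q+1}}.
\]
When $q\ge4$ this ratio varies with $k$, so $\bar\by\ne\hat\by$ by \eqref{key}. Moreover, the computation \eqref{tri} with $\bar\by$ in place of $\ba$ gives $t(\bar\by)\ge\sqrt{3/(q+1)}$. The caps of \S3 are therefore largest empty caps, and $L(\bar\by)\to1-\Phi(\sqrt3)$.\done

\stmt{Lemma 4.3.} For every $q\ge3$,
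\[
\tfrac12\log(2q+1)-1<\|\ba\|^2<\tfrac12\log(2q-1)+\tfrac32.
\]

\pf Put $m=k-\frac12$. Then $b(k-1)^2-b(k)^2=(2m-q)/q$, while $b(k-1)+b(k)\le2b(m)$ by concavity. Hence
\begin{equation}\label{term}
a_k^2\ge\frac{(2m-q)^2}{4q^2\,b(m)^2}=\frac1{4m}+\frac1{4(q-m)}-\frac1q.
\end{equation}
Summing gives $\|\ba\|^2\ge\sum_{k=1}^q\frac1{2k-1}-1>\frac12\log(2q+1)-1$.

In $b(x)=\sqrt x\sqrt{1-x/q}$, the second factor decreases and is at most 1. So for $1\le k\le q/2$,
\[
0\le-a_k\le\sqrt k-\sqrt{k-1}=\frac1{\sqrt k+\sqrt{k-1}}\le\frac1{\sqrt{4k-3}}.
\]
Because $a_{q+1-k}=-a_k$ and $1/(4x-3)$ is convex for $x\ge1$,
\[
\|\ba\|^2\le2+2\int_{3/2}^{(q+1)/2}\frac{dx}{4x-3}=2+\tfrac12\log\frac{2q-1}3.
\]
Since $\log3>1$, the upper bound follows.\done

\stmt{Proposition 4.4.} The maximal configurations are APF but not APU. More precisely, $L(\hat\by)\to0$ and $\liminf D(\hat\by)\ge\frac12$.

\pf By Lemma 4.3, $\sqrt q/\|\ba\|\to\infty$. So $L(\hat\by)=\beta_q(1/\|\ba\|)\to0$ by \eqref{clt}.

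The sequence $b(0),\dots,b(q)$ rises from 0 to at most $\sqrt q/2$ and then falls back to 0. Thus $\sum_k|a_k|\le\sqrt q$, and for uniformly random $P$, Lemma 4.3 gives
\[
\E\big|\sqrt q\,(P\hat\by)_1\big|=\frac{\sum_k|a_k|}{\sqrt q\,\|\ba\|}\le\frac1{\|\ba\|}\to0.
\]
Fix $s>0$. By Markov's inequality, $P\hat\by$ falls in the cap $\{\bv\in S\mid v_1>s/\sqrt q\}$ with probability tending to 0. By \eqref{clt} and \eqref{coord}, the area of this cap tends to $1-\Phi(s)$. Hence $\liminf D(\hat\by)\ge1-\Phi(s)$. Let $s\downarrow0$.\done
\medskip

This completes the proof of (A)--(D).

\sect{5. The normal configuration is asymptotically uniform.}
In view of (D), Perlman asked the following ([P1], Question 4). It is still listed as open in the abstract of [P2].

\medskip
\nid{\it Question 2: Can $D$ tend to 0 along some sequence of configurations?}
\medskip

He observed that asymptotic normality of one component is necessary ([P1], Proposition 2.10). It turns out to be sufficient as well. The proof combines a mean-square comparison of permutation statistics, in the manner of H\'ajek [H], with the familiar $L^2$ convergence of quantile functions (cf.\ Bickel and Freedman [BF], \S8).

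\stmt{Proposition 5.1.} A sequence of configurations $\by^q\in\mathbb{R}^q$ is APU if and only if the empirical distribution of the components of $\sqrt q\,\by^q$ converges weakly to $N(0,1)$.

\pf This empirical distribution is the law of $\sqrt q\,(P\by^q)_1$, so necessity follows from \eqref{clt} and \eqref{coord}.

For sufficiency, attach to each $\by\in S_\le$ the quantile function $Q_\by(s)=\sqrt q\,y_{\lceil qs\rceil}$ of its empirical distribution. In $L^2(0,1)$,
\[
\|Q_\by\|_2=1=\|\Phi^{-1}\|_2,\qquad \|Q_\by-Q_\bz\|_2=\|\by-\bz\|.
\]
The hypothesis gives $Q_{\by^q}\to\Phi^{-1}$ pointwise. Since the norms agree, the convergence also holds in $L^2$.

Construct the vectors $\bU=\bU^q$ in \eqref{U} from a single sequence $G_1,G_2,\dots$, and let $\bV^q\in S_\le$ be the increasing rearrangement of $\bU^q$. By the Glivenko--Cantelli theorem and the strong law, the sequence $\bV^q$ almost surely satisfies the same hypothesis as $\by^q$. Thus $\|\by^q-\bV^q\|\to0$ almost surely, and by bounded convergence
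\[
\delta_q:=\tfrac q{q-1}\,\E\|\by^q-\bV^q\|^2\to0.
\]

Let $P$ be uniform and independent of $\bU^q$. Then $P\bV^q$ has the same law as $P\bU^q$, namely $\sigma$. For fixed $\bx\in M$, the matrix $\E[P\bx\bx'P']$ is invariant under simultaneous permutations of rows and columns, annihilates $\be$, and has trace $\|\bx\|^2$. It therefore equals $\|\bx\|^2(I-\be\be'/q)/(q-1)$. Conditioning on $\bV^q$, we obtain
\[
\E\big(\sqrt q\,\bw'P\by^q-\sqrt q\,\bw'P\bV^q\big)^2=\delta_q\qquad\text{for every }\bw\in S.
\]
By Chebyshev's inequality, for all $\bw\in S$, all real $t$ and all $\eta>0$,
\[
\beta_q\Big(t+\frac\eta{\sqrt q}\Big)-\frac{\delta_q}{\eta^2}\le\Pr[\bw'P\by^q>t]\le\beta_q\Big(t-\frac\eta{\sqrt q}\Big)+\frac{\delta_q}{\eta^2}.
\]
Since $\Phi'<1$, \eqref{clt} now gives $\limsup D(\by^q)\le\eta$. Let $\eta\downarrow0$.\done
\medskip

The {\it normal configuration} of [P1] is $\breve\by=\breve\ba/\|\breve\ba\|$, where $\breve a_k=\Phi^{-1}\big(\frac k{q+1}\big)$.

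\stmt{Proposition 5.2.} The normal configurations are APU.

\pf The empirical distribution of the $\breve a_k$ tends to $N(0,1)$. The function $(\Phi^{-1})^2$ has integral 1 and is monotone on each half of $(0,1)$, so its Riemann sums $\|\breve\ba\|^2/(q+1)$ tend to 1. Proposition 5.1 applies.\done

\stmt{Remark 5.3.} Since $L\le D$, this contradicts Propositions 5.1 and 5.3 of [P1], according to which $\breve\by$ is not APF and is APE. Their proofs use an expansion of $\Phi^{-1}(\frac q{q+1})$ in which $q+1$ is multiplied by $\sqrt{4\pi\log(q+1)}$, whereas it should be divided by that factor. The quantity $\sqrt q\,\bff_q'\breve\by$, which is claimed there to tend to 0, is in fact asymptotic to $\sqrt{2\log q}$. Parts (A)--(D) are unaffected.\done

\sect{6. Comparisons with earlier arguments.}
Table 1 shows what has been replaced in each step. Two ingredients of \S4 are Perlman's, besides $\hat\by$ itself. Inequality \eqref{tri} is the extreme-ray argument of his Lemma 2.3, applied to one vector. Inequality \eqref{term} appears in the proof of his Lemma 4.2, where it is verified by substitutions, squaring and the analysis of an auxiliary quadratic.

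\begin{table}[h!]
\centering\small
\begin{tabular}{|p{2.3cm}|p{5.4cm}|p{4.4cm}|}
\hline
Step & In [P1] & Here\\
\hline\hline
(A) & Spherical Slepian inequality and subindependence; base $.96$ & Volume of a cube; base $.84$\\
\hline
(B) & Exact volume of the permutohedron & The same cube\\
\hline
Optimality in (C) & Formula for $t(\by)$, majorization and strict convexity & Triangle and Cauchy--Schwarz inequalities\\
\hline
Size of $\|\ba\|$ & Two long algebraic estimates & Concavity of $b$; comparison with $\sqrt x$\\
\hline
(D) & Stochastic bounds with an $F_{1,2}$ limit & $\sum_k|a_k|\le\sqrt q$\\
\hline
\end{tabular}
\caption{The tools used in the two proofs.}
\end{table}

The lower bound in Lemma 4.3 coincides with Perlman's. The upper bound improves his $\log(2q-1)+\frac12$ for $q\ge5$, and the two together give
\[
\max_{\by\in S_\le}t(\by)\sim\sqrt{2/\log q}.
\]
Since $\E[P\by]=0$, we always have $t(\by)\ge0$. So along every sequence of configurations the angular radius of the largest empty cap tends to $\pi/2$, which is Proposition 6.1 of [P1]. In (B), the base $\sqrt{6/(\pi e)}$ is the same as his. The exact volume formula additionally determines the prefactor, which \eqref{main} overestimates by a factor of order $q$.

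Two other papers contain related estimates. Green [G] proved that every orbit of a finite orthogonal group on the unit sphere of $\mathbb{R}^d$ has width $O(1/\sqrt{\log d})$. His short proof of sharpness, using signed permutations of $(1,1/\sqrt2,\dots,1/\sqrt d)$, is an analogue of \eqref{tri}, though it does not identify an exact optimizer. Niles-Weed, Sadovsky and Shkrob ([NSS], Fact 7 and Remark 8) find the largest centered ball inside $R$ by majorization, which amounts to the value of $t(\bar\by)$ in Remark 4.2. They also use the inclusion of $R$ in a cube, for the different purpose of vector balancing.

\sect{7. Concluding remarks.}
Both failures of uniformity can be read from the components alone. Those of $\sqrt q\,\bar\by$ are bounded by $\sqrt3$, while most of those of $\sqrt q\,\hat\by$ are close to 0. Proposition 5.1 shows that a non-normal distribution of components is the only obstruction, but it gives no rate. The law of $(P\by)_1$ has an atom of mass at least $1/q$, so $D(\by)\ge1/(2q)$ for every configuration.

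\medskip
\nid{\it Question 3: At what rate does $\inf_{\by\in S_\le}D(\by)$ tend to 0?}

\bigskip
\centerline{\bf References}
\medskip

\nid [B] Ball, K. (1997). An elementary introduction to modern convex geometry. In {\it Flavors of Geometry}, MSRI Publications {\bf 31} 1--58. Cambridge University Press.
\smallskip

\nid [BF] Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. {\it Ann. Statist.} {\bf 9} 1196--1217.
\smallskip

\nid [G] Green, B. (2020). On the width of transitive sets: bounds on matrix coefficients of finite groups. {\it Duke Math. J.} {\bf 169} 551--578. arXiv:1802.01904.
\smallskip

\nid [H] H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. {\it Ann. Math. Statist.} {\bf 32} 506--523.
\smallskip

\nid [NSS] Niles-Weed, J., Sadovsky, S. and Shkrob, J. (2026). An optimal constant for vector balancing with permutations. arXiv:2610.02127.
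\smallskip

\nid [P1] Perlman, M. D. (2019). How uniform is the uniform distribution on permutations? arXiv:1901.03386.
\smallskip

\nid [P2] Perlman, M. D. (2020). Are random permutations spherically uniform? {\it Electron. J. Probab.} {\bf 25}, no.\ 9, 1--26.

\end{document}
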